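\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\S{\mathbb{S}^{d-1}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\hmin}{h_{\min}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\SP}{\mathrm{SPCO}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rcv}{\mathcal{R}_{\CV}}
\newcommand{\Rsp}{\mathcal{R}_{\SP}}
\newcommand{\Ror}{\mathcal{R}_{\mathrm{or}}}

\title{When does comparison to overfitting beat cross-validation\\ for directional data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two bandwidth selectors for kernel density estimation on $\S$: Spherical Penalized Comparison to Overfitting (SPCO) and least-squares cross-validation. We obtain a sharp expansion of the difference between their $\mathbb L_2$ risks. With the von Mises kernel and the usual overfitting bandwidth, the winner changes when the smoothness of the density crosses $(d-1)^2/4$. In particular, for every smooth non-uniform density, SPCO eventually wins on $\mathbb S^2$ and eventually loses on all spheres of higher dimension. With the overfitting bandwidth $n^{-1/2}$, it wins for these densities in every dimension. For the uniform kernel, SPCO can reduce the excess risk of cross-validation by a power of $n$.
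\end{abstract}

\section{Introduction}

Kernel estimators are a standard tool for estimating the density of directional data. They go back to \cite{HWC} and \cite{Bai}, and their bandwidth is often chosen by the cross-validation rule of \cite{HWC}. Pham Ngoc \cite{PN} proposed a competitor, SPCO, which adapts to the sphere the Penalized Comparison to Overfitting (PCO) of Lacour, Massart and Rivoirard \cite{LMR}. Each estimator is compared with the one built from a very small bandwidth $\hmin$, taken of order $n^{-1/(d-1)}$. The simulations of \cite{PN}, all on $\mathbb S^2$, give SPCO a small advantage over cross-validation. Favourable numerical results for PCO are also reported in \cite{Varet} for multivariate densities and in \cite{CM} for regression. Is this advantage real, and does it persist in other dimensions?

The available theory does not decide. The oracle inequalities of \cite{LMR,PN,Varet} have leading constant $1+\eps$, and cross-validation is also first-order optimal \cite{Stone}. The next order for cross-validation was found by Hall and Marron \cite{HM}: its loss exceeds that of the oracle by a term of order $1/n$. The convergence rate of its bandwidth on the sphere is studied in \cite{Chacon}. Smoothed and indirect cross-validation \cite{HMP,SHS,Mammen} are ranked through the limit law of the selected bandwidth, but on $\mathbb S^2$ our two rules differ by much less than the fluctuations of either. Arlot and Lerasle \cite{AL} compare first-order optimal criteria by exact variance computations, which they relate to the risk by a heuristic. We know of no theorem that ranks PCO and cross-validation.

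We compute the difference between the two risks, with exact constants. It is the sum of a cost proportional to $\hmin^4$ and of a term that is essentially proportional to $\hmin^2$. For smooth densities the second term is always a gain. With the usual $\hmin$, the gain prevails on $\mathbb S^2$ and the cost prevails from $\mathbb S^3$ on. From $\mathbb S^5$ on, the cost is of larger order than the whole excess risk of cross-validation. The expansion also gives the best $\hmin$, and shows that for smooth kernels the gain is always $o(1/n)$. For the uniform kernel the gain can be much larger. Our starting point is the local analysis of \cite{HM}. The new step is to interpolate between the two criteria. This gives an exact formula for the difference of the losses, so that neither risk has to be expanded on its own.

Section \ref{estimation} describes the two procedures. Section \ref{results} states the comparison theorems, and Section \ref{numerical} evaluates them in the setting of the simulations of \cite{PN}. The proofs are in Section \ref{proofs}, and an estimate on the eigenvalues of the kernel is left to the Appendix.

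\medskip
\textbf{Notations.} We fix $d\ge3$ and put $p=(d-1)/2$. The surface measure on $\S$ is $\omega$, its total mass is $\sigma$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $\mathbb L_2(\omega)$. The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell$, with orthogonal projector $\Pi_\ell$, on which $-\Delta=\lambda_\ell:=\ell(\ell+d-2)$. The associated Gegenbauer polynomial $P_\ell$ is normalized by $P_\ell(1)=1$. For a random variable $V$ we write $\|V\|_{(q)}=(\E|V|^q)^{1/q}$. Positive constants $c,C$ do not depend on $n$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$ for large $n$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-N})$ for every $N$.

\section{Estimation procedures}\label{estimation}

Let $X_1,\dots,X_n$ be independent points of $\S$ with density $f$. The density is fixed and $n\to\infty$.

\subsection{Directional kernel estimators}

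For a kernel $K$ and a bandwidth $h\in(0,1]$, the estimator is
\[
\hat f_h(x)=\frac1n\sum_{i=1}^nk_{h^2}(x,X_i),\qquad k_{h^2}(x,y)=c_0(h)K\Big(\frac{1-x^Ty}{h^2}\Big),
\]
where $c_0(h)$ makes $k_{h^2}(x,\cdot)$ a density.

\medskip
\textbf{Assumption 1.} The kernel $K:[0,\infty)\to[0,\infty)$ is infinitely differentiable, $K(0)>0$, and $K$ and its derivatives decrease faster than any power.

\medskip
Let $R_0=\int_{\R^{d-1}}K(|y|^2/2)\,dy$ and let $\kappa(y)=K(|y|^2/2)/R_0$, a density on $\R^{d-1}$. Put $R=\int\kappa^2$, and let $2\mu$ be the variance of one coordinate under $\kappa$. We write the characteristic function of $\kappa$ as $z\mapsto\varphi(\mu|z|^2)$. Then $\varphi(0)=1$, $\varphi'(0)=-1$ and $\varphi<1$ on $(0,\infty)$. For the von Mises kernel $K(x)=e^{-x}$,
\[
\varphi(\xi)=e^{-\xi},\qquad \mu=1/2,\qquad R_0=(2\pi)^p,\qquad R=(4\pi)^{-p}.
\]

\subsection{Bandwidth selection}

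SPCO, with the tuning-free penalty of \cite{PN}, minimizes
\[
\|\hat f_h-\hat f_{\hmin}\|^2+\frac1n\|k_{h^2}(x,\cdot)\|^2-\frac1n\|k_{h^2}(x,\cdot)-k_{\hmin^2}(x,\cdot)\|^2,
\]
which does not depend on $x$. Cross-validation minimizes
\[
\|\hat f_h\|^2-\frac2{n(n-1)}\sum_{i\ne j}k_{h^2}(X_i,X_j).
\]
Both minima are taken over the same set $\mathcal H\subset[\hmin,1]$. We denote by $\Rsp$ and $\Rcv$ the risks $\E\|\hat f_{\hat h}-f\|^2$ of the two selected estimators, and by $\Ror=\E\min_{h\in\mathcal H}\|\hat f_h-f\|^2$ the risk of the oracle. The choice of \cite{PN}, which we call \emph{standard}, satisfies
\[
\hmin\sim\big(\|K\|_\infty/(R_0n)\big)^{1/(d-1)}.
\]

For $\mathcal H$ we take the interval $[\hmin,1]$, or the grid
\[
\mathcal H_\tau=\{h\in[\hmin,1]:\ h^{-1}-\tau\text{ is an integer}\}
\]
with an offset $\tau$ uniform on $[0,1)$ and independent of the data. The grid of \cite{PN} is $\mathcal H_0$. The random offset averages out the effect of rounding. We treat $\mathcal H_0$ itself only when this effect is negligible.

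\section{Comparison of the risks}\label{results}

\subsection{Smoothness of the density}

Put $e_\ell=\|\Pi_\ell f\|^2$ and $f^{>y}=\sum_{\lambda_\ell>y}\Pi_\ell f$.

\medskip
\textbf{Assumption 2.} The density $f$ is bounded and has smoothness $s\in(0,2]$ in the following sense:
\begin{itemize}
\item if $s=2$, then $0<\|\Delta f\|^2=\sum\lambda_\ell^2e_\ell<\infty$;
\item if $s<2$, then $y^s\|f^{>y}\|^2$ has a finite positive limit as $y\to\infty$.
\end{itemize}

The case $s=2$ contains every non-uniform density of class $C^2$. For $s<2$, one of our constants also depends on the value of $f$ at the places where $f$ is rough.

\medskip
\textbf{Assumption 3.} If $s<2$, then $f$ is continuous and $\int f\,(f^{>y})^2d\omega/\|f^{>y}\|^2$ has a limit $w$ as $y\to\infty$. If $s=2$, nothing is required and we put $w=0$.

\begin{remark}
On $\mathbb S^2$, let $f(x)$ be proportional to $1+(1-x^Tx_0)^a$ with $0<a<1/2$. The integral $\int_{-1}^1(1-u)^aP_\ell(u)du$ is a constant multiple of $\Gamma(\ell-a)/\Gamma(\ell+a+2)$, so Assumption 2 holds with $s=1+2a$. Multiplication by $1-x^Tx_0$ raises $a$ by one and changes degrees by at most one. Hence $\|(1-x^Tx_0)f^{>y}\|=o(\|f^{>y}\|)$, and Assumption 3 holds with $w=f(x_0)$.
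\end{remark}

By Lemma \ref{eigen} of the Appendix, $\|\E\hat f_h-f\|^2\sim bh^{2s}$ as $h\to0$ for some $b>0$, and $b=\mu^2\|\Delta f\|^2$ if $s=2$. Define $h_n$ and $r_n$ by
\[
r_n=sb\,h_n^{2s}=\frac{pR}{nh_n^{d-1}} .
\]
Thus $h_n\asymp n^{-1/(2s+d-1)}$ is the asymptotically optimal bandwidth. We always suppose that
\begin{equation}\label{range}
\hmin\ge cn^{-1/2}\qquad\text{and}\qquad \eps_n:=(\hmin/h_n)^2\to0 .
\end{equation}
The standard choice satisfies \eqref{range}. The three risks are then equivalent to $(1/s+1/p)r_n$, by Lemma \ref{local} below.

\subsection{Expansion of the risk difference}

Consider the following measures on $(0,\infty)$, the second one for $s<2$ only:
\[
\nu_1(d\xi)=\frac{\xi^{p-1}d\xi}{p\int_0^\infty\varphi(u)^2u^{p-1}du},\qquad
\nu_2(d\xi)=\frac{\xi^{-s-1}d\xi}{s\int_0^\infty(1-\varphi(u))^2u^{-s-1}du}.
\]
Put
\[
\beta_n=-\int\xi^2\varphi'\,d\nu_2\quad\text{if }s<2,\qquad
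\beta_n=\frac12+\frac{\|\nabla f\|^2}{2\mu n\hmin^2\|\Delta f\|^2}\quad\text{if }s=2,
\]
and
\begin{equation}\label{G}
\begin{split}
G_n={}&\|f\|^2\int(\xi\varphi')^2\Big(\xi+\frac{2\beta_n}{s+p}(1-\varphi)\Big)d\nu_1\\
&+w\int(\xi\varphi')^2\Big(\xi-\frac{2\beta_n(s+p-1)}{s+p}(1-\varphi)\Big)d\nu_2 .
\end{split}
\end{equation}
The second line is absent if $s=2$. The sequences $\beta_n$ and $G_n$ are bounded, and they are constant if $s<2$.

\begin{theorem}\label{main}
Suppose that Assumptions 1--3 and \eqref{range} hold. Let $\mathcal H$ be $[\hmin,1]$ or the grid $\mathcal H_\tau$ with random offset. Then $\Rcv-\Ror\asymp1/n$, and
\begin{equation}\label{expansion}
\Rsp-\Rcv=\frac2{s+p}\Big(\beta_n^2\,r_n\eps_n^2-4G_n\frac{\eps_n}n\Big)+o\Big(r_n\eps_n^2+\frac{\eps_n}n\Big).
\end{equation}
Without Assumption 3, the same holds with $G_n$ replaced by some bounded sequence. If $h_n=o(\eps_n)$, then \eqref{expansion} also holds for $\mathcal H=\mathcal H_0$.
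\end{theorem}

The first assertion is a spherical version, in expectation, of the result of \cite{HM}, and serves here as a yardstick. The two terms of \eqref{expansion} have a simple meaning. SPCO enlarges the cross-validated bandwidth by a relative amount of order $\eps_n$, and the first term is the quadratic cost of this shift. The second term comes from the interaction between the shift and the noise of the criterion. For $s=2$ we always have $G_n\ge c$.

\begin{corollary}\label{standard}
Suppose that Assumptions 1 and 2 hold, that $\hmin$ is standard, and that $\mathcal H$ is $[\hmin,1]$ or the grid with random offset.
\begin{enumerate}
\item[(i)] Let $s>(d-1)^2/4$, that is, $d=3$ and $s>1$. If $s<2$, suppose also that $K$ is the von Mises kernel and that Assumption 3 holds. Then $\Rsp<\Rcv$ for large $n$, and $\Rcv-\Rsp\asymp r_n/n$.
\item[(ii)] Let $s<(d-1)^2/4$, which is always true for $d\ge4$. Then $\Rsp>\Rcv$ for large $n$, and $\Rsp-\Rcv\asymp r_nh_n^{8s/(d-1)}$. If $d>4s+1$, this also holds for $\mathcal H_0$.
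\item[(iii)] Let $s<(d-1)^2/8$, which is always true for $d\ge6$. Then $(\Rsp-\Ror)/(\Rcv-\Ror)$ tends to infinity as a power of $n$.
\end{enumerate}
\end{corollary}

\subsection{Choice of the overfitting bandwidth}

The defeat of SPCO in higher dimension is due to the standard $\hmin$, and is easily repaired.

\begin{corollary}\label{best}
In the setting of Theorem \ref{main}, let $s=2$ and let $d\ge3$ be arbitrary. For large $n$,
\[
\Rsp<\Rcv\quad\text{if }\ \hmin\,n^{\frac{d+1}{2d+6}}\to0,\qquad
\Rsp>\Rcv\quad\text{if }\ \hmin\,n^{\frac{d+1}{2d+6}}\to\infty .
\]
In particular, SPCO with $\hmin=n^{-1/2}$ eventually beats cross-validation. If $G$ denotes the value of \eqref{G} at $\beta_n=1/2$, then
\[
\limsup_{n\to\infty}\ n^2r_n\,(\Rcv-\Rsp)\le\frac{32\,G^2}{p+2},
\]
with equality when $\eps_n\sim8G/(nr_n)$.
\end{corollary}

\subsection{The uniform kernel}

For smooth kernels, Theorem \ref{main} shows that SPCO can only remove a vanishing fraction of the excess risk of cross-validation. The framework of \cite{PN} also allows discontinuous kernels. For these, comparison to overfitting smooths a rough criterion, and can improve the order of the excess risk.

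\begin{theorem}\label{uniform}
Let $K=\mathbf 1_{[0,1]}$ and $\mathcal H=\{h\in[\hmin,1]:n^2h^2\text{ is an integer}\}$. Suppose that Assumption 2 holds with $s=2$, and that \eqref{range} holds. Then
\[
\Rcv-\Ror=r_nh_n^{2(d-1)/3}\,n^{o(1)},\qquad
\Rsp-\Ror\le r_n\Big(\frac{h_n^d}{\hmin}+\frac{\hmin^4}{h_n^4}\Big)n^{o(1)} .
\]
For $\hmin\asymp n^{-(d+4)/(5d+15)}$, the second bound is $r_nh_n^{4(d-1)/5}n^{o(1)}$.
\end{theorem}

The exponent $2/3$ comes from the cube-root mechanism of Kim and Pollard \cite{KP}. On $\mathbb S^2$, the excess risk falls from $n^{-8/9+o(1)}$ to at most $n^{-14/15+o(1)}$. On $\mathbb S^4$, the standard $\hmin$ already gains a power of $n$, so Corollary \ref{standard}(ii) does not extend to discontinuous kernels.

\section{Numerical values}\label{numerical}

We evaluate the formulas above for $s=2$, the von Mises kernel and the standard $\hmin$. No simulation is involved. Formula \eqref{G} becomes
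\[
G_n=\|f\|^2(p+1)\Big(\frac{p+2}8+\beta_n\frac{1-(2/3)^{p+2}}{2(p+2)}\Big).
\]
On $\mathbb S^2$ we have $\hmin^2\sim1/(2\pi n)$, $\eps_n\sim2r_n$ and $\Rcv\sim3r_n/2$. Hence
\[
\frac{\Rsp}{\Rcv}=1-\frac{8\|f\|^2}{729\,n}\Big(281+152\pi\frac{\|\nabla f\|^2}{\|\Delta f\|^2}\Big)+o\Big(\frac1n\Big).
\]
The first test density of \cite{PN} is the von Mises--Fisher density with concentration $2$. It has $\|f\|^2\approx0.165$ and $\|\nabla f\|^2/\|\Delta f\|^2\approx0.231$, so the relative gain is about $0.71/n$. The sign agrees with the simulations of \cite{PN}. The size is far below the $8$ to $9\%$ reported there from 100 replications, and our expansion does not account for a gap that large. The loss in higher dimension decays much more slowly:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\mathbb S^2$ & $\mathbb S^3$ & $\mathbb S^4$ & $\mathbb S^5$ & $\mathbb S^9$\\
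\hline
Sign and order of $\Rsp/\Rcv-1$ & $-n^{-1}$ & $+n^{-16/21}$ & $+n^{-1/2}$ & $+n^{-16/45}$ & $+n^{-16/117}$\\
\hline
Order of $\Rcv/\Ror-1$ & $n^{-1/3}$ & $n^{-3/7}$ & $n^{-1/2}$ & $n^{-5/9}$ & $n^{-9/13}$\\
\hline
\end{tabular}
\end{center}

\section{Proofs}\label{proofs}

We use the variable $t=h^2$ and write
\[
t_n=h_n^2,\qquad g=\hmin^2,\qquad\eps=\eps_n=g/t_n,\qquad\delta=(nr_n)^{-1/2}\asymp t_n^{p/2},\qquad\xi_\ell=\mu t_n\lambda_\ell .
\]
An operator $A=\sum c_\ell\Pi_\ell$ has the kernel $A(x,y)=\sigma^{-1}\sum N_\ell c_\ell P_\ell(x^Ty)$. We put
\[
|A|_2^2=\int A(x,y)^2\omega(dy)=\sigma^{-1}\sum N_\ell c_\ell^2,\qquad|A|_\infty=\sup_{x,y}|A(x,y)| .
\]
Let $T_t=\sum a_\ell(t)\Pi_\ell$ be the operator with kernel $k_t$. It is a contraction of $\mathbb L_2$ and of $\mathbb L_\infty$. Hoeffding's decomposition reads
\[
U(A):=\frac1{n(n-1)}\sum_{i\ne j}A(X_i,X_j)=\langle f,Af\rangle+2L(A)+W(A),
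\]
where $L(A)=n^{-1}\sum_iAf(X_i)-\langle f,Af\rangle$ and $W(A)$ is a degenerate $U$-statistic. Every $L(A_1)$ is uncorrelated with every $W(A_2)$.

For a bounded symmetric degenerate kernel $H$, integrating the tail bound of \cite[Theorem 3.4]{HR} gives
\[
\Big\|\sum_{i\ne j}H(X_i,X_j)\Big\|_{(q)}\le C_q\Big(n\sup_x\|H(x,X_1)\|_{(2)}+\sup|H|\Big).
\]
Since $f$ is bounded, this and Bernstein's inequality give, for each $q$,
\begin{equation}\label{moments}
\|L(A)\|_{(q)}\le C\Big(\frac{\|Af\|}{\sqrt n}+\frac{\|Af\|_\infty}n\Big),\qquad
\|W(A)\|_{(q)}\le C\Big(\frac{|A|_2}n+\frac{|A|_\infty}{n^2}\Big).
\end{equation}

Let $\CV(t)$ and $\SP(t)$ be the two criteria, $\ISE(t)=\|\hat f_h-f\|^2$ and $M(t)=\E\,\ISE(t)$. The penalty of SPCO cancels the diagonal terms of $\langle\hat f_h,\hat f_{\hmin}\rangle$. With $Q=\Id-(1-1/n)T_g$, we obtain
\begin{equation}\label{identities}
\begin{aligned}
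\CV(t)&=|T_t|_2^2/n+(1-1/n)U(T_t^2)-2U(T_t),\\
\ISE(t)&=\CV(t)+\|f\|^2+2L(T_t)+2W(T_t),\\
\SP(t)&=\CV(t)+2U(T_tQ)+\text{a term independent of }t .
\end{aligned}
\end{equation}
On $[g,1]$ we have $\ISE\le Cn^p$. So restricting to an event of overwhelming probability changes each risk by $O(n^{-N})$ for every $N$.

Theorem \ref{main} rests on three intermediate results. The first one localizes the minimizers. Put
\[
m(v)=v^s/s+v^{-p}/p .
\]
This function has its unique minimum at $1$, with $m''(1)=s+p$ and $m'''(1)=(s+p)(s-p-3)$.

\begin{lemma}\label{local}
In the setting of Theorem \ref{main} or \ref{uniform}, let $J$ be a neighbourhood of $1$. With overwhelming probability, the minimizers $t$ of $\CV$, $\SP$ and $\ISE$ satisfy $t/t_n\in J$, for every value of the offset. The three risks are equivalent to $m(1)r_n$. Assumption 3 is not needed.
\end{lemma}

\textbf{Proof of Lemma \ref{local}.}
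We have $M(t)=B(t)+(|T_t|_2^2-\|T_tf\|^2)/n$, where $B(t)=\|T_tf-f\|^2$ is continuous and positive on $(0,1]$. By Lemma \ref{eigen}(c), $M(t)\asymp t^s+t^{-p}/n\ge cr_n$ uniformly on $(0,1]$, and $M(vt_n)/r_n\to m(v)$ locally uniformly. Hence $M(t)\ge(1+c)M(t_n)$ when $t/t_n\notin J$. Since $\mathcal H$ contains a point equivalent to $h_n$, it suffices to prove that $\ISE$, and the two criteria after subtraction of random constants, equal $M(t)(1+o(1))$ uniformly.

Write $T=T_t$ and $\CV^\circ=\CV+\|f\|^2+2L(\Id)$. By \eqref{identities},
\begin{align*}
\CV^\circ-M&=2L((\Id-T)^2)-2L(T^2)/n+W((1-1/n)T^2-2T),\\
\ISE-\CV^\circ&=2L(T-\Id)+2W(T),\\
\SP-\CV^\circ&=2\langle Tf-f,Qf\rangle+4L((T-\Id)Q)+2W(TQ)+\text{constant}.
\end{align*}
The scalar product is uniformly $o(M(t))$, because $\|Qf\|\le B(g)^{1/2}+\|f\|/n=o(\sqrt{r_n})$. By \eqref{moments}, each term in $L$ or $W$ has $q$-norm at most $C(\sqrt{M(t)/n}+1/n+M(t)/n)\le C\delta M(t)$. By Markov's inequality, with overwhelming probability these terms are at most $\delta^{1/2}M(t)$ on any fixed set of polynomial cardinality. This covers Theorem \ref{uniform}. Under Assumption 1, the derivatives in $t$ of all the functions involved are bounded on $[g,1]$ by a power of $n$, so the bound extends from a fine net to the interval. \qed

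\bigskip
The second result describes how a perturbation of the criterion affects the loss. Below, $F$ is the criterion, $F+2\eps Z$ is the perturbed criterion and $D=F+2Y$ is the loss.

\begin{proposition}\label{perturb}
Let $I$ be a compact interval with $1$ in its interior. Let $F,Y,Z$ be smooth random functions on $I$, depending on $n$, with $\E Y=0$. Suppose that:
\begin{enumerate}
\item[(i)] for all $k,q\ge1$, the sup norms on $I$ of the $k$th derivatives of $F-\E F$, $Y$ and $Z-\E Z$ have $q$-norm $O(\delta)$;
\item[(ii)] $\E F\to m$ and $(\E Z)'\to\zeta$ in $C^\infty(I)$, and $m''>0$ on $I$.
\end{enumerate}
Put $\Gamma(v)=-\mathrm{Cov}(Y'(v),F'(v))$ and $\Lambda=\mathrm{Cov}(Y'(1),Z'(1))$. There is an event $\Omega$ of overwhelming probability on which $F$, $F+2\eps Z$ and $D$ are strictly convex, with minimizers $v_0,v_1,v_*$ that tend uniformly to $1$. Moreover,
\begin{align}
\E\big[(D(v_1)-D(v_0))\mathbf 1_\Omega\big]&=\frac{2\eps^2\zeta(1)^2-4\eps\{\Lambda+(\Gamma\zeta/m'')'(1)\}}{m''(1)}+o(\eps^2+\eps\delta^2),\label{P1}\\
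\E\big[(D(v_0)-D(v_*))\mathbf 1_\Omega\big]&=\frac{2\,\mathrm{Var}(Y'(1))}{m''(1)}+o(\delta^2).\label{P2}
\end{align}
\end{proposition}

\textbf{Proof of Proposition \ref{perturb}.}
Let $S$ be the sum of the sup norms in (i) for $k=1,2,3$, and let $\Omega=\{S\le\delta^{1/2}\}$. For $\theta\in[0,1]$ put $F_\theta=F+2\theta\eps Z$. On $\Omega$, the first three derivatives of $F_\theta$ and of $D$ converge uniformly to those of $m$. This proves the assertions on convexity and on the minimizers.

The minimizer $v_\theta$ of $F_\theta$ solves $F_\theta'(v_\theta)=0$. Therefore $dv_\theta/d\theta=-2\eps Z'(v_\theta)/F_\theta''(v_\theta)$ and $D'(v_\theta)=2Y'(v_\theta)-2\theta\eps Z'(v_\theta)$. We obtain the exact formula
\begin{equation}\label{exact}
D(v_1)-D(v_0)=4\eps^2\int_0^1\theta\,\frac{(Z')^2}{F_\theta''}(v_\theta)\,d\theta-4\eps\int_0^1\frac{Y'Z'}{F_\theta''}(v_\theta)\,d\theta .
\end{equation}
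The first term is $2\eps^2\zeta(1)^2/m''(1)+o(\eps^2)$, uniformly on $\Omega$.

For the second term, put $m_\theta=\E F_\theta$, $\tilde F=F_\theta-m_\theta$, $\tilde Z=Z-\E Z$ and $\rho=(\E Z)'/m_\theta''$. Let $\bar v$ be the minimizer of $m_\theta$. Taylor's formula gives the following expansions, uniformly on $\Omega$ and in $\theta$, with the right-hand sides evaluated at $\bar v$:
\begin{align*}
v_\theta-\bar v&=-\tilde F'/m_\theta''+O(S^2),\\
Y'(v_\theta)&=Y'-Y''\tilde F'/m_\theta''+O(S^3),\\
(Z'/F_\theta'')(v_\theta)&=\rho+(\tilde Z'-\rho\tilde F''-\rho'\tilde F')/m_\theta''+O(S^2).
\end{align*}
Multiplying the last two lines, we get
\[
\frac{Y'Z'}{F_\theta''}(v_\theta)=\rho Y'+\frac{Y'\tilde Z'-(\rho Y'\tilde F')'}{m_\theta''}+O(S^3).
\]
We take expectations on $\Omega$. By (i), removing $\mathbf 1_\Omega$ from the explicit terms costs $O(\delta^3)$, and $\E S^3=O(\delta^3)$. The term $\rho Y'$ has mean zero, because $\bar v$ is not random. Next, $\E[Y'\tilde F']=-\Gamma+O(\eps\delta^2)$ in $C^1(I)$. Finally $\bar v\to1$, and all the covariances and their derivatives are $O(\delta^2)$. The expectation is therefore $\{\Lambda+(\Gamma\zeta/m'')'(1)\}/m''(1)+o(\delta^2)$, uniformly in $\theta$. This proves \eqref{P1}.

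On $\Omega$ we have $D(v_0)-D(v_*)=(1+o(1))D'(v_0)^2/(2m''(1))$ and $D'(v_0)=2Y'(v_0)=2Y'(1)+o(S)$. This proves \eqref{P2}. \qed

\bigskip
The third result computes the covariances. We say that a sequence of operators $A=\sum c_{n,\ell}\Pi_\ell$ is \emph{regular with symbol} $\alpha\in C(0,\infty)$ if $|c_{n,\ell}|\le C_N\xi_\ell(1+\xi_\ell)^{-N}$ for every $N$, and if $c_{n,\ell}-\alpha(\xi_\ell)\to0$ uniformly for $\xi_\ell$ in compact subsets of $(0,\infty)$.

Let $\nu_{1,n}$ and $\nu_{2,n}$ be the measures with respective masses $N_\ell/(\sigma nr_n)$ and $e_\ell/r_n$ at the points $\xi_\ell$, $\ell\ge1$. Since $N_\ell\sim C\ell^{d-2}$, we have $\nu_{1,n}\to\nu_1$ vaguely on $(0,\infty)$, and $\nu_{1,n}(0,\xi]\le C\xi^p$. If $s<2$, Assumption 2 gives $\nu_{2,n}\to\nu_2$ vaguely and $\nu_{2,n}(\xi,\infty)\le C\xi^{-s}$, whence $\int_{(0,\xi]}u^2\nu_{2,n}(du)\le C\xi^{2-s}$. These bounds control the neighbourhoods of $0$ and $\infty$ in the limits below. The normalizing constants of $\nu_1$ and $\nu_2$ are identified by the relations $|T_{t_n}|_2^2/n\sim r_n/p$ and $B(t_n)\sim r_n/s$.

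For every $s\le2$, a regular $A$ satisfies $\|Af\|^2\le Cr_n$, $|A|_2^2+|A|_\infty\le Cnr_n$ and $\|Af\|_\infty\le|A|_2\|f\|$. So \eqref{moments} yields
\begin{equation}\label{regular}
\|L(A)\|_{(q)}+\|W(A)\|_{(q)}\le C\delta r_n .
\end{equation}

\begin{lemma}\label{cov}
Let $A_1,A_2$ be regular with symbols $\alpha_1,\alpha_2$. Then
\[
\frac{\E[W(A_1)W(A_2)]}{\delta^2r_n^2}\to2\|f\|^2\int\alpha_1\alpha_2\,d\nu_1 .
\]
If $s<2$ and Assumption 3 holds, then
\[
\frac{\E[L(A_1)L(A_2)]}{\delta^2r_n^2}\to w\int\alpha_1\alpha_2\,d\nu_2 .
\]
\end{lemma}

\textbf{Proof of Lemma \ref{cov}.}
The function $\Phi=\sum e_\ell P_\ell$ is continuous on $[-1,1]$, and $\Phi(1)=\|f\|^2$. By the Funk--Hecke formula,
\begin{equation}\label{FH}
\binom n2\E[W(A_1)W(A_2)]=\int A_1(x,y)A_2(x,y)\Phi(x^Ty)\,\omega(dy)+O(1),
\end{equation}
where the $O(1)$ comes from centering the kernels. We have the recurrence $uP_\ell=\vartheta_\ell P_{\ell+1}+(1-\vartheta_\ell)P_{\ell-1}$, with $\vartheta_\ell\in(0,1]$ and $N_\ell\vartheta_\ell=N_{\ell+1}(1-\vartheta_{\ell+1})$. For a regular $A$ it gives
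\[
\int A(x,y)^2(1-x^Ty)\,\omega(dy)=\sigma^{-1}\sum N_\ell\vartheta_\ell(c_{n,\ell+1}-c_{n,\ell})^2=o(nr_n),
\]
since $\xi_{\ell+1}-\xi_\ell\to0$ when $\xi_\ell$ is bounded. For each $\eta>0$ we have $|\Phi(u)-\Phi(1)|\le\eta+C_\eta(1-u)$. So $\Phi$ may be replaced by $\|f\|^2$ in \eqref{FH}, with an error $o(nr_n)$. The right-hand side is then $nr_n(\|f\|^2\int\alpha_1\alpha_2\,d\nu_1+o(1))$. As $\delta^2r_n^2=r_n/n$, the first claim follows.

For the second claim, we have
\[
n\,\E[L(A_1)L(A_2)]=\int f\,(A_1f)(A_2f)\,d\omega-\langle f,A_1f\rangle\langle f,A_2f\rangle .
\]
The sequence $A_if/\sqrt{r_n}$ is bounded in $\mathbb L_2$, and each of its harmonic components is $O(t_n^{1-s/2})$. It thus tends weakly to zero, and the last product is $o(r_n)$.

Put $f_{[a]}=\sum_{\xi_\ell>a}\Pi_\ell f$ and fix $0<a\le a'$. Assumption 3 gives $\int f f_{[a']}^2d\omega=r_n(w\nu_2(a',\infty)+o(1))$. We claim that
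\[
\int f\,(f_{[a]}-f_{[a']})\,f_{[a']}\,d\omega=o(r_n).
\]
Replace the weight $f$ by a polynomial of degree $k$ within uniform distance $\eta$ of it. The error is $O(\eta r_n)$. Only the $k$ lowest degrees in $f_{[a']}$ now contribute, and their squared norm is $o(r_n)$ because $\nu_2$ has no atom. This proves the claim. By bilinearity, $r_n^{-1}\int f(A_1f)(A_2f)d\omega\to w\int\alpha_1\alpha_2\,d\nu_2$ when the eigenvalues are $\alpha_i(\xi_\ell)$ for step functions $\alpha_i$ with compact support in $(0,\infty)$. Any regular $A$ has an approximation $A^\eta$ of this kind with $\limsup\|Af-A^\eta f\|^2/r_n\le\eta$, and the general case follows. \qed

\bigskip
\textbf{Proof of Theorem \ref{main}.}
It is enough to argue along subsequences, so we assume that $\beta_n\to\beta$. Choose $I$ such that $m''>0$ on $I$, and put
\[
F(v)=\frac{\CV(vt_n)+\|f\|^2}{r_n},\qquad Y(v)=\frac{L(T_{vt_n})+W(T_{vt_n})}{r_n},\qquad Z(v)=\frac{U(T_{vt_n}Q)}{\eps r_n}.
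\]
By \eqref{identities}, $D=\ISE/r_n$ and SPCO minimizes $F+2\eps Z$.

\emph{Step 1: the hypotheses of Proposition \ref{perturb}.}
The eigenvalues of $Q$ are $q_\ell=(1-1/n)(1-a_\ell(g))+1/n$. Since $\eps\xi_\ell=\mu g\lambda_\ell$ and $ng\ge c$, Lemma \ref{eigen} gives $0\le q_\ell\le C\eps\xi_\ell$ for $\ell\ge1$, and
\begin{equation}\label{ql}
\frac{q_\ell}{\eps\xi_\ell}=1+\frac1{\mu ng\lambda_\ell}+o(1)\qquad\text{when $\xi_\ell$ is bounded.}
\end{equation}
By the same lemma, the derivatives in $v$ of order $k\ge1$ of $T_{vt_n}$, $T_{vt_n}^2$ and $T_{vt_n}Q/\eps$ are regular, with bounds uniform on $I$. Condition (i) follows from \eqref{regular} and the inequality $\sup_I|\psi|\le C\int_I(|\psi|+|\psi'|)$.

We know that $\E F\to m$. Termwise differentiation shows that all derivatives of $\E F$ and of $(\E Z)'$ are bounded on $I$, so it remains to find the pointwise limit of
\[
(\E Z)'(v)=\frac1{\eps r_n}\sum_\ell\partial_v[a_\ell(vt_n)]\,q_\ell\,e_\ell .
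\]
If $s<2$, the limit is $\int\xi^2\varphi'(v\xi)\nu_2(d\xi)=-\beta v^{s-2}$. If $s=2$, then $r_n=2\mu^2t_n^2\|\Delta f\|^2$, and dominated convergence with \eqref{ql} gives $(\E Z)'(v)=-\beta_n+o(1)$. In both cases (ii) holds with $\zeta(v)=-\beta v^{s-2}$.

\emph{Step 2: the covariances.}
After multiplication by $r_n$, the centered parts of $Y'(v)$, $F'(v)$ and $Z'(v)$ are $(L+W)(A_Y)$, $(2L+W)(A_F)$ and $(2L+W)(A_Z)$. Here $A_Y$, $A_F$, $A_Z$ are regular, with respective symbols
\[
\xi\varphi'(v\xi),\qquad-2\xi\varphi'(v\xi)(1-\varphi(v\xi)),\qquad\xi^2\varphi'(v\xi).
\]
If $s=2$, the eigenvalues of $A_F$ and $A_Z$ are $o(\xi_\ell)$ for each fixed $\ell$. Then $\|A_Ff\|^2+\|A_Zf\|^2=o(r_n)$ by dominated convergence, and the terms in $L$ contribute $o(\delta^2)$ to $\Gamma$ and $\Lambda$. This agrees with the convention $w=0$. For every $s$, Lemma \ref{cov} and the homogeneity of $\nu_1,\nu_2$ therefore give
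\begin{align*}
\delta^{-2}\Lambda&\to2\|f\|^2\int\xi^3(\varphi')^2d\nu_1+2w\int\xi^3(\varphi')^2d\nu_2,\\
\delta^{-2}\Gamma(v)&\to4\|f\|^2\gamma_1v^{-p-2}+4w\gamma_2v^{s-2},\qquad\gamma_i=\int(\xi\varphi')^2(1-\varphi)\,d\nu_i .
\end{align*}
The second limit can be differentiated, since $\delta^{-2}\Gamma''$ is bounded. At $v=1$, the function $v^{s-2}/m''(v)$ has value $1/(s+p)$ and logarithmic derivative $s-2-(s-p-3)=p+1$. Hence
\[
\delta^{-2}(\Gamma\zeta/m'')'(1)\to\frac{4\beta}{s+p}\big(\|f\|^2\gamma_1-(s+p-1)w\gamma_2\big).
\]
It follows that $\Lambda+(\Gamma\zeta/m'')'(1)=2\delta^2(G_n+o(1))$. Without Assumption 3, this quantity is $O(\delta^2)$ by (i). Also $\mathrm{Var}(Y'(1))\asymp\delta^2$, by (i) and the first part of Lemma \ref{cov}.

We multiply \eqref{P1} and \eqref{P2} by $r_n$ and use $r_n\delta^2=1/n$. Together with Lemma \ref{local}, this proves the theorem for $\mathcal H=[\hmin,1]$.

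\emph{Step 3: the grids.}
In the variable $v^{-1/2}=h_n/h$, the grid $\mathcal H_\tau$ is an arithmetic progression with step $h_n$. For a function $\psi$, put
\[
\bar\psi(v)=\int_0^1\psi\big((v^{-1/2}+uh_n)^{-2}\big)\,du .
\]
Suppose that $\psi$ is strictly convex and that $\bar\psi'(v)=0$. Then $\psi$ has equal values at the two ends of the averaging window, so it is smaller inside the window than outside. The minimizer of $\psi$ on the grid is therefore the almost surely unique grid point in the window. This point corresponds to a uniform value of $u$, so the mean over $\tau$ of $D$ at this point is $\bar D(v)$.

Consequently, the three risks on $\mathcal H_\tau$ are obtained by applying Proposition \ref{perturb} to $\bar F,\bar Y,\bar Z$ on a slightly smaller interval. The maps $v\mapsto(v^{-1/2}+uh_n)^{-2}$ converge to the identity in $C^\infty$. Thus (i) and (ii) still hold with the same limits, and the covariances and their derivatives change by $o(\delta^2)$. The conclusions are unchanged.

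On $\mathcal H_0$, the selected points are within $O(h_n)$ of $v_0$ and $v_1$. In these neighbourhoods $|D'|\le C(\eps+S+h_n)$. Since $\delta\le Ch_n$, rounding changes the two risks by $O(r_nh_n(\eps+h_n))$, which is $o(r_n\eps^2)$ if $h_n=o(\eps)$. \qed

\bigskip
\textbf{Proof of Corollary \ref{standard}.}
We first check that $\beta_n\ge c$. This is clear if $s=2$. Otherwise $\beta_n$ is a positive multiple of $-\int_0^\infty\varphi'(\xi)\xi^{1-s}d\xi$. This quantity equals $(s-1)\int(1-\varphi)\xi^{-s}d\xi>0$ if $s>1$, and $1$ if $s=1$. If $s<1$, it equals $(1-s)\int\varphi\,\xi^{-s}d\xi$. By the formula for the Fourier transform of a Riesz kernel, this is a positive multiple of $\int\kappa(y)|y|^{2s-2}dy>0$.

For the standard $\hmin$ we have $\eps\asymp t_n^{s/p}=h_n^{4s/(d-1)}$, and $nr_n\asymp t_n^{-p}$. Hence
\[
\frac{r_n\eps^2}{\eps/n}\asymp t_n^{(s-p^2)/p},\qquad\frac{r_n\eps^2}{1/n}\asymp t_n^{(2s-p^2)/p}.
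\]
Assertions (ii) and (iii) follow from Theorem \ref{main}.

In case (i) we have $p=1$ and $\eps\asymp r_n$, and the second term of \eqref{expansion} dominates provided that $G_n\ge c$. The first line of \eqref{G} is at least $\|f\|^2\int\xi^3(\varphi')^2d\nu_1>0$, which settles the case $s=2$. Let now $s=1+y$ with $0<y<1$, and $\varphi(\xi)=e^{-\xi}$. An integration by parts gives $s\int(1-e^{-u})^2u^{-s-1}du=2(2^y-1)y^{-1}\int e^{-u}u^{1-s}du$, so that $2\beta_n=y/(2^y-1)$. Since $w\ge0$ and $1-e^{-\xi}\le\xi$, the second line of \eqref{G} is nonnegative as soon as $y(1+y)\le(2+y)(2^y-1)$. This inequality holds because $\log2>2/3$ gives $2^y-1\ge\frac23y(1+y/3)$, and $\frac23(2+y)(1+y/3)\ge1+y$. \qed

\bigskip
\textbf{Proof of Corollary \ref{best}.}
Here $\beta_n\asymp G_n\asymp1$. Put $y_n=nr_n\eps$, so that $y_n\asymp\hmin^2n^{(d+1)/(d+3)}$. Then \eqref{expansion} reads
\[
n^2r_n(\Rcv-\Rsp)=\frac2{p+2}\big(4G_ny_n-\beta_n^2y_n^2\big)+o(y_n+y_n^2).
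\]
This gives the signs when $y_n\to0$ and when $y_n\to\infty$. Along a subsequence where $y_n\asymp1$, we have $ng\to\infty$, so $\beta_n\to1/2$ and $G_n\to G$. The maximum of $4Gy-y^2/4$ is $16G^2$, attained at $y=8G$. \qed

\bigskip
\textbf{Proof of Theorem \ref{uniform}.}
\emph{Step 1: the eigenvalues.} For the uniform kernel,
\[
a_\ell(t)=\frac{\int_{1-t}^1P_\ell(u)(1-u^2)^{p-1}du}{\int_{1-t}^1(1-u^2)^{p-1}du},\qquad
ta_\ell'(t)=\varpi(t)\big(P_\ell(1-t)-a_\ell(t)\big),
\]
where $\varpi$ is smooth on $[0,1]$ and does not depend on $\ell$. Each $a_\ell$ is smooth at $0$, with $a_\ell'(0)=-\mu\lambda_\ell$. Since $|P_\ell'|\le\lambda_\ell$, we have $|(t\partial_t)^k(1-a_\ell)|\le Ct\lambda_\ell$ for $k\le2$. Also $t^p|T_t|_2^2=t^pc_0(\sqrt t)$ is smooth on $[0,1]$. By dominated convergence, $M(vt_n)/r_n\to m(v)$ in $C^2(I)$, where $I=[1/2,2]$.

Let $v^\circ$ minimize $M(vt_n)$ on $I$. From now on we write $u=|v-v^\circ|$, and $[\psi](v)=(\psi(vt_n)-\psi(v^\circ t_n))/r_n$ for a function $\psi$. Then $[M]\asymp u^2$ on $I$.

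For $t\le1$, \cite[Theorem 7.32.2]{Szego} gives $|P_\ell(1-t)|\le C(1+\ell\sqrt t)^{-(d-2)/2}$. For $\ell\ge1$, the numerator of $a_\ell(t)$ equals $(2t-t^2)^pP_\ell'(1-t)/\lambda_\ell$, and $(d-1)P_\ell'/\lambda_\ell$ is the normalized Gegenbauer polynomial of degree $\ell-1$ for $\mathbb S^{d+1}$. Hence $|a_\ell(t)|\le C(1+\ell\sqrt t)^{-d/2}$. It follows that $\sum_\ell a_\ell(t)^2\le Ct^{-1/2}$, and that $N_\ell|\partial_v[a_\ell(vt_n)]|^2\le Ch_n^{2-d}$ on $I$. Therefore
\begin{equation}\label{HS}
|\partial_vT_{vt_n}^2|_2^2\le Cnr_n,\qquad|\partial_vT_{vt_n}T_g|_2^2\le Cnr_n\eps^{-1/2},\qquad|T_{vt_n}-T_{v^\circ t_n}|_2^2\asymp nr_nu .
\end{equation}
The last relation holds because the caps are nested, so that $|T_t-T_{t'}|_2^2=|c_0(\sqrt t)-c_0(\sqrt{t'})|$.

\emph{Step 2: the upper bounds.} Let $A$ be the increment between $v^\circ$ and $v$ of $T$, $T^2$ or $TT_g$, where $T=T_{vt_n}$. Then $\|Af\|\le Cu\sqrt{r_n}$, $\|Af\|_\infty\le C$ and $|A|_\infty\le Cnr_n$. By \eqref{identities}, the degenerate part of $\ISE$ involves only $T^2$, and that of $\SP$ involves only $T^2$ and $TT_g$. Moreover $|\E[\SP]-[M]|\le C\eps u$, since $q_\ell\le C\eps\xi_\ell$ for $\ell\ge1$. Fix a small $\eta>0$. By \eqref{moments}, \eqref{HS} and a union bound, with overwhelming probability we have, at every grid point of $I$,
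\begin{equation}\label{incr}
\begin{aligned}
|[\ISE]-[M]|&\le n^\eta(\delta u+\delta^2),\\
|[\SP]-[M]|&\le n^\eta\big((\delta\eps^{-1/4}+\eps)u+\delta^2\big),\\
|[\CV]-[M]|&\le n^\eta(\delta u^{1/2}+\delta^2).
\end{aligned}
\end{equation}
The grid has a point with $u\le1/n$, at which $[\ISE]$, $[\SP]$ and $[\CV]$ are $O(n^\eta\delta^2)$. By Lemma \ref{local}, the three minimizers lie in $I$. Comparing them with this point gives
\[
u_{\SP}\le Cn^\eta(\delta\eps^{-1/4}+\eps),\qquad u_{\CV}\le Cn^\eta\delta^{2/3},
\]
and, at every grid point of $I$,
\begin{equation}\label{excess}
cu^2-Cn^{2\eta}\delta^2\le[\ISE]-\min[\ISE]\le Cu^2+Cn^{2\eta}\delta^2 .
\end{equation}
Since $\delta^2\asymp h_n^{d-1}$ and $\eta$ is arbitrary, both upper bounds follow.

\emph{Step 3: the lower bound for cross-validation.} Take a grid point $v$ with $u\sim a\delta^{2/3}$, where $a>0$ will be chosen small, and put $V=[\CV](v)-[M](v)$. Up to a variable whose $q$-norms are $O(\delta u+\delta^2)=o(\delta u^{1/2})$, we have $V=-2W(T_{vt_n}-T_{v^\circ t_n})/r_n$. The kernel of this operator is supported in $\{x^Ty\ge1-2t_n\}$, where $\Phi$ tends uniformly to $\|f\|^2$. The identity \eqref{FH} applies to it. With \eqref{HS} and \eqref{moments}, it gives for large $n$
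\[
c\,\delta u^{1/2}\le\|V\|_{(2)}\le\|V\|_{(4)}\le C\delta u^{1/2},
\]
where $c$ and $C$ do not depend on $a$. As $V$ is centered, H\"older's inequality gives $\E V_-=\E|V|/2\ge c\,\delta u^{1/2}$. By the Paley--Zygmund inequality, $\P(V\le-c\,\delta u^{1/2})\ge c$.

We have $\delta u^{1/2}\sim a^{1/2}\delta^{4/3}$ and $[M](v)\le Ca^2\delta^{4/3}$. So for $a$ small there is $c'>0$ such that $[\CV](v)\le-c'\delta^{4/3}$ with probability at least $c$. On the other hand, \eqref{incr} shows that $[\CV]\ge-o(\delta^{4/3})$ at all grid points with $u\le n^{-3\eta}\delta^{2/3}$. Hence $u_{\CV}>n^{-3\eta}\delta^{2/3}$ with probability at least $c/2$. The excess loss is always nonnegative, so \eqref{excess} gives $\Rcv-\Ror\ge c\,r_nn^{-6\eta}\delta^{4/3}$ for all small $\eta$. \qed

\section{Appendix}

\begin{lemma}\label{eigen}
Suppose that Assumption 1 holds.
\begin{enumerate}
\item[(a)] For all $k,N\ge0$ there is $C$ such that, for all $t\in(0,1]$ and $\ell\ge0$,
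\[
|(t\partial_t)^k(1-a_\ell(t))|\le Ct\lambda_\ell,\qquad|(t\partial_t)^ka_\ell(t)|\le C(1+t\lambda_\ell)^{-N}.
\]
\item[(b)] Let $t\to0$, and let $\ell\ge1$ vary so that $\mu t\lambda_\ell\to\xi\in[0,\infty)$. Then $(1-a_\ell(vt))/(\mu t\lambda_\ell)$ tends to $(1-\varphi(v\xi))/\xi$, read as $v$ if $\xi=0$. The convergence is locally uniform in $v>0$, together with all derivatives in $v$.
\item[(c)] We have $|T_t|_\infty\le Ct^{-p}$, and $|T_t|_2^2\sim Rt^{-p}$ as $t\to0$. Under Assumption 2, $B(t)\sim bt^s$ for some $b>0$, and $b=\mu^2\|\Delta f\|^2$ if $s=2$.
\end{enumerate}
Assertion (c) also holds for the uniform kernel when $s=2$.
\end{lemma}

\textbf{Proof of Lemma \ref{eigen}.}
In the variable $z=(1-x^Ty)/t\in[0,2/t]$, the surface measure is a constant multiple of $t^pz^{p-1}(1-tz/2)^{p-1}dz$. This gives the assertions on $|T_t|_\infty$ and $|T_t|_2$. We shall use the Funk--Hecke formula $a_\ell(t)=\int k_t(x,y)P_\ell(x^Ty)\omega(dy)$, together with $|P_\ell|\le1$ and $|1-P_\ell(u)|\le\lambda_\ell(1-u)$.

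The function $(t\partial_t)^kk_t$ is a linear combination, with bounded coefficients, of the functions $t^{-p}(z\partial_z)^jK(z)$, $j\le k$. Integrating it against $1-P_\ell$ gives the first bound in (a). On functions of $z$, the Laplacian acts as
\[
t^{-1}\big(z(2-tz)\partial_z^2+(d-1)(1-tz)\partial_z\big).
\]
So $\Delta^N(t\partial_t)^kk_t(x,\cdot)$ has $\mathbb L_1$ norm at most $Ct^{-N}$. Integrating it against $P_\ell$ gives the second bound.

For (b), we use the hypergeometric expansion
\[
P_\ell(1-tz)=\sum_{k=0}^\ell\frac{(-z/2)^k}{k!\,(p)_k}\prod_{i=0}^{k-1}t(\lambda_\ell-\lambda_i),
\]
where $(p)_k$ is the rising factorial. Put $j(y)=\sum_k(-y/2)^k/(k!(p)_k)$. This is the mean of $\cos(\sqrt{2y}\,\theta_1)$ for $\theta$ uniform on the unit sphere of $\R^{d-1}$. Hence the mean of $j(yz)$ under the density proportional to $K(z)z^{p-1}$ is $\varphi(\mu y)$. If $t\lambda_\ell\to y$, then $(1-P_\ell(1-tz))/(t\lambda_\ell)$ is bounded by $z$ and converges to $(1-j(yz))/y$, extended by continuity at $y=0$. Dominated convergence proves (b) for $v=1$, and replacing $t$ by $vt$ proves it for each $v$. By (a), all derivatives in $v$ are locally bounded, so the Arzel\`a--Ascoli theorem completes the proof of (b).

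Finally, $B(t)=\sum(1-a_\ell(t))^2e_\ell$. If $s=2$, dominated convergence gives $B(t)\sim\mu^2t^2\|\Delta f\|^2$, and this argument also applies to the uniform kernel. If $s<2$, the measure with mass $t^{-s}e_\ell$ at $\mu t\lambda_\ell$ converges vaguely on $(0,\infty)$ to a positive multiple of $\xi^{-s-1}d\xi$, and gives mass at most $C\xi^{-s}$ to $(\xi,\infty)$. By (a) and (b), $t^{-s}B(t)$ converges to the same multiple of $\int(1-\varphi)^2\xi^{-s-1}d\xi$. \qed

\end{document}
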